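\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\title{Learning Mixtures of Gaussians Has a Hard Phase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many samples does an efficient algorithm need to learn a mixture of $k$ spherical Gaussians in $\R^d$? Experiments with EM and calculations from statistical physics suggest that it needs many more than an inefficient one, and that principal component analysis (PCA) cannot be substantially improved. The rigorous evidence so far concerns restricted classes of algorithms. We prove such a gap for all polynomial-time algorithms, assuming the bipartite planted clique conjecture in the block form stated by Brennan and Bresler.

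We study the standard model, with equal weights and independent random means of length about $\mu$. The number of components $k\le d^{1/3}$ may tend to infinity arbitrarily slowly. If $1\le\mu^2\le(2-\epsilon)\log k$, then no polynomial-time algorithm finds a vector correlated with even one mean from $o(dk^2/\mu^4)$ samples. This matches PCA up to a constant factor, with no logarithmic loss. Exhaustive search needs asymptotically fewer samples as soon as $\mu\to\infty$. At $\mu^2=2\log k$, where the clusters become separable, $O(dk\log k)$ samples determine all the means, whereas polynomial time requires $dk^{2-o(1)}$.
\end{abstract}

\section{Introduction}

The algorithms most often used to cluster Gaussian data are $k$-means, EM and PCA. Each of them fails when the sample is too small. Such a failure may mean that the sample does not determine the clusters. It may also mean that the clusters are determined, but are too hard to find.

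Chaudhuri, Dasgupta and Vattani~\cite{CDV09} asked whether other procedures have a better sample requirement than $k$-means. For two Gaussians with means of length $\mu>1$, they showed that a variant of $2$-means nearly matches an information-theoretic lower bound of $\Omega(d/\mu^2)$. For many clusters, a different answer is expected. From experiments with EM, Srebro, Shakhnarovich and Roweis~\cite{SSR06} conjectured that the problem passes through three phases as the sample grows: impossible, possible but intractable, and easy. Lesieur et al.~\cite{L16} predicted that the easy phase begins where PCA starts to work, at $n=dk^2/\mu^4$.

In this paper, we derive the existence of the middle phase from a planted clique conjecture, and for overlapping clusters we locate its upper end up to a constant factor. The lower bound holds for every polynomial-time algorithm. In particular, it holds for $k$-means and EM with any efficient seeding and polynomially many restarts.

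The proof has two main ideas. The first is that the other $k-1$ components can hide the last one. If $\mu^2$ is below $2\log k$, then even an observer who knows $k-1$ of the means can hardly tell which samples are left over. A reduction can therefore generate these $k-1$ components itself, and by symmetry a learning algorithm is as likely to find the last component as any other.

The problem that remains is still easy to distinguish from pure noise, so it cannot be a direct image of a hard detection problem. The second idea is to let the reduction manufacture everything that is easy to see. It simulates a message-passing algorithm on an instance of its own until the algorithm stalls. It then replaces the part of the data that the algorithm never examined by a planted clique instance.

\medskip\noindent\textbf{Our Results.}
As in~\cite{CDV09}, we measure success by an angle: an algorithm should output a vector, or a low-dimensional subspace, whose cosine with some mean is bounded away from zero.

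First, in Section~\ref{sec:upper}, we record two upper bounds. PCA succeeds with $O(dk^2/\mu^4)$ samples. When $\mu\to\infty$, exhaustive search succeeds with $O(d\mu^2(k+k^2e^{-\mu^2/2}))$ samples.

Next, in Section~\ref{sec:one}, we prove our main lemma. It says that a single small cluster is hard to recover below the PCA threshold, even when its presence is easy to detect.

Then, in Section~\ref{sec:lower}, we prove the main result, Theorem~\ref{thm:main}. For $\mu^2\le(2-\epsilon)\log k$, every polynomial-time algorithm fails when $n=o(dk^2/\mu^4)$. For $\mu=\beta\sqrt{2\log k}$ with $1\le\beta<2$, every such algorithm fails when $n\le dk^{2-(\beta-1)^2-\epsilon}$. In this second range, labelling a constant fraction of the samples is also hard, although the clusters are almost disjoint once $\beta>1$.

Finally, in Section~\ref{sec:general}, we treat much larger separations, for mixtures that have an additional central component.

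\medskip\noindent\textbf{Related Work.}
Projection onto the principal components was analyzed for mixtures by Vempala and Wang~\cite{VW04}. Recent algorithms~\cite{LL22,DK25} run in polynomial time at or near separation $\sqrt{\log k}$, using polynomially many samples. Our question is which polynomial is necessary.

There are two lines of work on the sample requirement itself. The first is information-theoretic. Banks et al.~\cite{B18} proved that for large fixed $k$, recovery is possible below the PCA threshold, and Miolane~\cite{M17} proved the formula of~\cite{L16} for the information-theoretic threshold. The second gives evidence of hardness. Even, Giraud and Verzelen~\cite{EGV24,EGV25} and Carpentier and Verzelen~\cite{CV26} proved lower bounds for clustering by low-degree polynomials. Those bounds are unconditional and cover more separations than ours, but they apply only to that class of estimators.

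Reductions from planted clique apply to all algorithms. They were developed for sparse PCA and submatrix detection in~\cite{BR13,MW15,BBH18}. The closest work is that of Brennan and Bresler~\cite{BB20}, who treat sparse mixtures and the \emph{detection} of hidden partitions. With many clusters, detection is much easier than recovery, so a detection bound does not reach the threshold studied here. Bresler and Jiang~\cite{BJ23} obtained a gap between detection and recovery by reduction, for a single dense subgraph. Kothari et al.~\cite{KVWX23} reduced planted clique to the recovery of many disjoint cliques, provided that part of the graph belongs to no clique. To our knowledge, no reduction was known that gives a hard phase for the equal-weight Gaussian mixture.

Several of our tools have precedents. Turning bits into Gaussians and applying a random rotation come from~\cite{MW15,BBH18}; we add a moment-matching argument that removes the usual logarithmic loss. The matrix $H$ in Section~\ref{sec:one} is a variant of the Bernoulli rotations of~\cite{BB20}. Exposing a Gaussian matrix along the iterates of an algorithm is the method of~\cite{Bo14,BM11}. Amplifying a small success probability for a planted problem is in the spirit of~\cite{HS23}.

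\section{The Setting}\label{sec:setting}

The means $v_1,\dots,v_k$ are drawn independently from $N(0,\frac{\mu^2}{d}I_d)$. They are nearly orthogonal, and have length close to $\mu$. The algorithm receives the samples
\[ x_i=v_{z_i}+g_i,\qquad i=1,\dots,n, \]
where the labels $z_i$ are uniform on $\{1,\dots,k\}$, the vectors $g_i$ are standard Gaussian, and all are independent. This is the model of~\cite{L16}. We assume throughout that
\[ k\to\infty,\qquad k\le d^{1/3},\qquad 1\le\mu^2\le k. \]

Our hardness assumption concerns a $K\ell\times d$ matrix of bits, whose rows are divided into $K$ known blocks of size $\ell$. In the \emph{null} case the bits are independent and uniform. In the \emph{planted} case we also choose one random row from each block and $L$ random columns, and set the $KL$ entries where they meet to $1$.

\begin{assumption}[The $k$-BPC conjecture of~\cite{BB20}]\label{as:pc}
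Let $K\ell$ and $d$ be polynomially related, $K=o(\sqrt{K\ell})$ and $L=o(\sqrt d)$. Then no polynomial-time algorithm distinguishes the null and planted cases with error probability tending to $0$.
\end{assumption}

This is the usual square-root barrier for planted cliques, imposed on each side of a bipartite graph. Evidence for it is given in~\cite{BB20}. We do not know how to derive it from the ordinary planted clique conjecture.

\medskip\noindent\textbf{Notation.}
All statements, including Assumption~\ref{as:pc}, refer to an arbitrary sequence of parameter values with $d\to\infty$. Algorithms are randomized and are given these values as advice. As is customary for such reductions, they may use real arithmetic and sample Gaussians.

A probability is \emph{negligible} if it is $d^{-\omega(1)}$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement is negligible. The letter $C$ denotes absolute constants, $\phi$ and $\Phi$ are the standard normal density and distribution function, and $G$ denotes a matrix of independent standard normal entries.

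For a subspace $W$, let $P_W$ and $P_W^\perp$ be the projections onto $W$ and its complement, and let $\cos(v,W)=\|P_Wv\|/\|v\|$. For any orthogonal projection $P$, maximizing $\ip{Pw}{x}$ over unit vectors $w\in W$ gives
\begin{equation}\label{eq:proj}
\|P_WPx\|\le\|P_{PW}\,x\|.
\end{equation}
We use standard Gaussian concentration freely. In particular, w.o.p.\ the matrix with rows $v_j$ has all its singular values equal to $\mu(1+O(d^{-1/3}))$.

\section{Upper Bounds}\label{sec:upper}

In this section, we state the two bounds against which our lower bound should be compared. The first is standard. Both are proved in the Appendix.

\begin{theorem}[PCA]\label{thm:pca}
Let $n\ge dk^2/\mu^4$, and let $W$ be spanned by the top $k$ eigenvectors of $\sum_ix_ix_i^\top$. Then w.o.p., for every $j$,
\[ \cos^2(v_j,W)\ge1-\frac{Cdk^2}{n\mu^4}. \]
\end{theorem}

\begin{theorem}[Exhaustive Search]\label{thm:search}
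Let $\mu\to\infty$ and
\[ n\ge Cd\,\min(\mu^2,\log k)\,\bigl(k+k^2e^{-\mu^2/2}\bigr). \]
There is an estimator that outputs $k$ lines such that, w.o.p., each $v_j$ is within angle $o(1)$ of one of them.
\end{theorem}

If $n=o(dk/\mu^2)$, the task is impossible even when the labels are given. Indeed, each component then has $o(d/\mu^2)$ samples, so the posterior of $v_j$ is a spherical Gaussian whose center has length $o(\mu)$. A subspace of dimension $o(d)$ therefore has cosine $o(1)$ with every mean.

\section{One Hidden Cluster}\label{sec:one}

In this section, we study a model with a single unknown mean. A polynomial-time sampler first produces some \emph{side information}. This includes a set $R\subseteq\{1,\dots,n\}$ and a vector $c\in[-1,1]^n$. Given the side information, we independently draw $b_i\sim\mathrm{Bernoulli}(p)$ for $i\in R$, a vector $v\sim N(0,\frac{\mu^2}{d}I_d)$, and noise $G$. We put $b_i=0$ for $i\notin R$, and
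\begin{equation}\label{eq:one}
s=b+c,\qquad X=sv^\top+G\in\R^{n\times d}.
\end{equation}
The conditional mean of $s$ is $m_0=p\one_R+c$. Our main lemma is the following.

\begin{lemma}\label{lem:main}
Suppose that Assumption~\ref{as:pc} holds. Let $n\le d^2$, $\frac12\le\mu\le d^{0.01}$, $p\ge d^{-0.35}$ and $p\mu^2\to0$. Suppose that for some $\delta\to0$, w.o.p.,
\begin{equation}\label{eq:cond}
|R|\,p^2\mu^4\le\delta d,\qquad \|m_0\|^2\mu^4\log(1/p)\le\delta d .
\end{equation}
Let a polynomial-time algorithm compute, from $X$ and the side information, a subspace $W$ of dimension at most $d^{0.45}$. Then for each fixed $\eta>0$, the probability that $\cos(v,W)\ge\eta$ is negligible.
\end{lemma}

We may increase $\delta$, so we assume that $\delta\ge1/\log d$.

\medskip\noindent\textbf{From Bits to Gaussians.}
The \emph{block model} with signal $\lambda$ is
\[ Y=\lambda u\theta^\top+G\in\R^{K\ell\times d}, \]
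where $u$ is the indicator vector of one random row from each block, and $\theta$ is a uniformly random unit vector. The next two lemmas show that $\theta$ is hard to find. They lose only a constant factor in the signal, which is what allows $k$ to grow slowly.

\begin{lemma}\label{lem:gauss}
There is an absolute constant $\tau>0$ with the following property. If $2\le K\le d^{0.9}$ and $L\le\sqrt d$, then a polynomial-time map sends the null case exactly to $G$, and sends the planted case to within total variation distance $o(1)$ of the block model with signal $\tau\sqrt L$.
\end{lemma}

\begin{lemma}\label{lem:amp}
Suppose that Assumption~\ref{as:pc} holds. Let $K\ell$ and $d$ be polynomially related, $K=o(\ell)$, $K\le d^{0.89}$, and $d^{0.49}\le\lambda^2=o(\sqrt d)$. If a subspace $W$ of dimension at most $d^{0.45}$ is computed from $Y$ in polynomial time, then for each fixed $\eta>0$, the probability that $\cos(\theta,W)\ge\eta$ is negligible.
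\end{lemma}

\noindent\textbf{Exposing the Visible Part.}
A linear map can turn the block model into $(s-m_0)v^\top+G$. The difficulty is the missing term $m_0v^\top$. Because of it, $X^\top m_0$ carries some information about $v$. This in turn carries information about $s$, which changes its mean, and so on. The procedure below generates this chain of information first, and the rest of $X$ last. It has an \emph{exact} mode and a \emph{decoupled} mode, which differ only in the number $\alpha_t$. Put
\[ \Lambda=\log(1/p),\qquad T=\lceil\log_2d\rceil,\qquad h_t=2+2\sqrt{\Lambda+t}. \]

\noindent\textbf{Expose$(R,c,p,\mu)$}
\begin{enumerate}
\item Draw $s$ and $v$ as in~\eqref{eq:one}. Let $A_0=\{0\}\subset\R^n$, $B_0=\{0\}\subset\R^d$ and $X_0=0$. Declare the rows in $R$ \emph{open}, with $q_i=p$.
\item For $t=0,1,\dots$, let $m_t$ have entries $c_i+q_i$ on the open rows and $s_i$ on the others. Let $\Delta_t=P_{A_t}^\perp m_t$. If $\|\Delta_t\|\le d^{0.05}$ or $t=T$, set $J=t$ and go to Step 3. Otherwise let $a_t=\Delta_t/\|\Delta_t\|$, draw fresh standard Gaussian vectors $g\in\R^d$ and $g'\in\R^n$, and proceed as follows.
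\begin{enumerate}
\item Let $\alpha_t=\ip{a_t}{s}$ in exact mode, and $\alpha_t=\ip{a_t}{m_t}=\|\Delta_t\|$ in decoupled mode. Let
\[ w_t=P_{B_t}^\perp(\alpha_tv+g),\qquad e_t=w_t/\|w_t\|,\qquad\gamma_t=\ip{v}{e_t}. \]
\item Let $y_t=\gamma_ts+g'$. Close each open row with $|y_{t,i}|>h_t$, and reveal its value $s_i$. For every other open row, add $\gamma_ty_{t,i}-\gamma_t^2(c_i+\frac12)$ to $\log\frac{q_i}{1-q_i}$.
\item Let $A_{t+1}=A_t+\R a_t$, $B_{t+1}=B_t+\R e_t$, and
\[ X_{t+1}=X_t+a_tw_t^\top+P_{A_{t+1}}^\perp y_te_t^\top. \]
\end{enumerate}
\item Output $X=X_J+P_{A_J}^\perp(sv^\top+G)P_{B_J}^\perp$, with fresh noise $G$.
\end{enumerate}

The \emph{transcript} consists of the side information, all the $w_t,\gamma_t,y_t$, and the revealed values $s_i$. It determines $A_t,B_t,X_t,m_t$, and also $P_{B_t}v=\sum_{j<t}\gamma_je_j$. The next three lemmas use the parameter conditions of Lemma~\ref{lem:main}, but not Assumption~\ref{as:pc}.

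\begin{lemma}\label{lem:law}
In exact mode, $(s,v,X)$ has the law~\eqref{eq:one}. In decoupled mode, the following hold given the transcript of the first $t$ rounds. The $b_i$ on the open rows are independent $\mathrm{Bernoulli}(q_i)$ variables. The vector $P_{B_t}^\perp v$ is independent of them, with law $N(0,\sigma_t^2P_{B_t}^\perp)$, where $\sigma_t^{-2}=d/\mu^2+\sum_{j<t}\|\Delta_j\|^2$.
\end{lemma}

\begin{lemma}\label{lem:conv}
In decoupled mode, the following hold w.o.p.:
\begin{enumerate}
\item[(i)] $\|\Delta_J\|\le d^{0.05}$;
\item[(ii)] $q_i\le2p$ for every row that is still open;
\item[(iii)] $\|P_{B_J}v\|=o(1)$;
\item[(iv)] $\|v\|^2\sum_{t<J}\ip{a_t}{s-m_t}^2\le\log d$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:compare}
An event that is negligible in decoupled mode is negligible in exact mode.
\end{lemma}

Lemmas~\ref{lem:gauss}--\ref{lem:compare} are proved in the Appendix. We now combine them.

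\begin{proof}[Proof of Lemma~\ref{lem:main}]
By Lemmas~\ref{lem:law} and~\ref{lem:compare}, it suffices to bound the success probability when $X$ is produced in decoupled mode. Let $N_0=\delta d/(p^2\mu^4)$, and take an instance $Y$ of the block model with
\[ K=\lceil\delta^{1/8}\sqrt{N_0}\rceil,\qquad\ell=\lceil\delta^{-1/8}\sqrt{N_0}\rceil,\qquad\lambda^2=\delta^{1/8}\sqrt d. \]
Since $d/\log d\le N_0\le d^{1.7}$, these values satisfy the conditions of Lemma~\ref{lem:amp}. Moreover, when~\eqref{eq:cond} holds,
\[ |R|\le K\ell,\qquad d^{0.4}\le pK\le p\ell\le2\delta^{3/8}\sqrt d/\mu^2. \]

We generate the side information and run Steps 1 and 2 in decoupled mode, using our own $s$ and $v$. We then keep only the transcript. Split the rows that are still open into $K$ groups of size at most $\ell$, one for each block of $Y$. Define a random $n\times K\ell$ matrix $H_0$ as follows. A column that belongs to a given block is supported on the corresponding group. Its entry in row $i$ of that group is a fresh $\mathrm{Bernoulli}(q_i)$ variable minus $q_i$. For every value of $u$, the vector $s'=m_J+H_0u$ then has exactly the conditional law of $s$ given the transcript. Put
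\[ H=H_0+\Delta_J\one^\top/K. \]
Then $Hu=s'-m_J+\Delta_J$, and hence $P_{A_J}^\perp Hu=P_{A_J}^\perp s'$.

By~\cite{BvH16}, a matrix with at most $\ell$ rows and columns, whose entries are independent, centered, bounded by $1$ and of variance at most $\sigma^2$, has norm at most $C(\sigma\sqrt\ell+x)$ with probability at least $1-2\ell e^{-x^2}$. The matrix $H_0$ is block diagonal. Taking $x=\log d$ and using Lemma~\ref{lem:conv}(i) and (ii), we get w.o.p.
\[ \|H\|\le C\sqrt{p\ell}+d^{0.05}\sqrt{\ell/K}=O(\sqrt{p\ell}). \]
Draw $r$ with the law of the length of an $N(0,\sigma_J^2I_d)$ vector. W.o.p.\ $r\le2\mu$, and so $r^2\|H\|^2=O(\delta^{3/8}\sqrt d)\le\lambda^2$. We can therefore form
\[ Y'=\frac r\lambda HY+\Bigl(I-\frac{r^2}{\lambda^2}HH^\top\Bigr)^{1/2}G', \]
with fresh noise $G'$. Given $H,u,r,\theta$ and the transcript, $Y'$ equals $(Hu)(r\theta)^\top$ plus standard Gaussian noise. Set
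\[ X'=X_J+P_{A_J}^\perp Y'P_{B_J}^\perp,\qquad v'=P_{B_J}v+P_{B_J}^\perp(r\theta). \]
By Lemma~\ref{lem:law}, outside a negligible event $(X',v')$ has the decoupled law of $(X,v)$, jointly with the side information.

We run the given algorithm on $X'$, obtain $W$, and output $W'=P_{B_J}^\perp W$. Suppose that $\cos(v',W)\ge\eta$. W.o.p.\ $\|v'\|\ge0.9\mu$, so~\eqref{eq:proj} and Lemma~\ref{lem:conv}(iii) give
\[ r\|P_{W'}\theta\|\ge\|P_WP_{B_J}^\perp(r\theta)\|\ge0.9\eta\mu-o(1). \]
Hence $\cos(\theta,W')\ge\eta/4$. By Lemma~\ref{lem:amp}, this has negligible probability.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section, we return to the mixture of Section~\ref{sec:setting} and prove the main theorem.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as:pc} holds. Fix $\epsilon,\eta>0$, and assume one of the following.
\begin{description}
\item[Small $\mu$:] $\mu^2\le(2-\epsilon)\log k$ and $n=o(dk^2/\mu^4)$.
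\item[Large $\mu$:] $\mu=(\beta+o(1))\sqrt{2\log k}$ for a fixed $\beta\in[1,2)$, and $n\le dk^{2-(\beta-1)^2-\epsilon}$.
\end{description}
If a polynomial-time algorithm computes from $x_1,\dots,x_n$ a subspace $W$ of dimension at most $d^{0.4}$, then the probability that $\max_j\cos(v_j,W)\ge\eta$ is negligible.
\end{theorem}

For small $\mu$, Theorems~\ref{thm:pca} and~\ref{thm:main} determine the sample requirement of polynomial-time algorithms up to a constant factor. It exceeds the bound of Theorem~\ref{thm:search} by a factor of order $e^{\mu^2/2}/\mu^6$. For large $\mu$, the gap is at least $k^{1-(\beta-1)^2-o(1)}$.

To prove the theorem, we isolate the last component. Let $\bar v$ be the average of all the means, and let $\bar v_-$ be the average of the first $k-1$. Put $v=v_k-\bar v_-$, put $u_j=v_j-\bar v_-$ for $j<k$, and put $u_k=0$. The Gaussian objects $\bar v$, $v$ and $(u_j)_j$ are uncorrelated, hence independent, and
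\[ v_j=\bar v+u_j+(1_{j=k}-1/k)\,v. \]
Let $U$ be the span of the $u_j$. It has dimension $k-2$. Each sample splits into the two parts
\begin{align}
\xi_i&:=P_U(x_i-\bar v+v/k)=u_{z_i}+1_{z_i=k}P_Uv+P_Ug_i,\notag\\
P_U^\perp(x_i-\bar v)&=(1_{z_i=k}-1/k)\,P_U^\perp v+P_U^\perp g_i.\label{eq:split}
\end{align}
Let $\mathcal I=(\bar v,u_1,\dots,u_{k-1},P_Uv)$, and let $\pi_i=\Pr[z_i=k\mid\mathcal I,\xi_i]$. The next lemma, proved in the Appendix, says that $\xi_i$ does not give away the members of the last component.

\begin{lemma}\label{lem:hide}
For small $\mu$, let $p=(1+k^{-\kappa})/k$, where $\kappa=\kappa(\epsilon)>0$ is small enough. For large $\mu$, let $p=k^{-1+(\beta-1)^2+\epsilon/2}$. Then w.o.p.\ over the means, $\Pr[\pi_i>p\mid\mathcal I,\ z_i=k]\le k^{-2}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By symmetry and a union bound, it suffices to show that the event $\cos(v_k,W)\ge\eta$ is negligible. Take $p$ from Lemma~\ref{lem:hide}. After decreasing $\epsilon$ if necessary, we have $p\mu^2\to0$.

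We define $R$ independently for each row. If $\pi_i>p$, we leave $i$ out of $R$ and reveal whether $z_i=k$. If $\pi_i\le p$, we put $i$ in $R$ with probability $1$ when $z_i=k$, and with probability $\frac{\pi_i}{1-\pi_i}\cdot\frac{1-p}{p}$ otherwise. Let $c_i=1-1/k$ if $z_i=k$ has been revealed, and $c_i=-1/k$ if not. The side information is $(\mathcal I,\xi_1,\dots,\xi_n,R,c)$, which can be sampled in polynomial time.

By Bayes' rule, given the side information, the indicators $1_{z_i=k}$ for $i\in R$ are independent $\mathrm{Bernoulli}(p)$ variables, and the other indicators are known. Hence the vectors~\eqref{eq:split} are the rows of an instance of~\eqref{eq:one}. Its dimension is $d-k+2$, its hidden vector is $P_U^\perp v$, and its length parameter is $\mu(1+o(1))$. The original samples can be rebuilt from this instance and the side information.

It remains to check~\eqref{eq:cond}. Fix $\mathcal I$ as in Lemma~\ref{lem:hide}, so that the rows are independent. We have $\Pr[i\in R]\le\E\pi_i/p=1/(kp)$. The variable $m_{0,i}+1/k$ takes values in $\{0,p,1\}$, has mean $1/k$, and equals $1$ with probability at most $k^{-3}$. Therefore $\E m_{0,i}^2\le(p-1/k+k^{-2})/k$. By Bernstein's inequality, w.o.p.,
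\[ |R|\le\frac{2n}{kp}+\log^2d,\qquad\|m_0\|^2\le\frac{2n}{k}\Bigl(p-\frac1k+\frac1{k^2}\Bigr)+\log^2d. \]
As $p\ge1/k$, condition~\eqref{eq:cond} follows from
\[ \frac{n\mu^4p}{dk}\to0\qquad\text{and}\qquad\frac{n\mu^4\log k}{dk}\Bigl(p-\frac1k+\frac1{k^2}\Bigr)\to0. \]
For small $\mu$, both quantities are $O(n\mu^4/(dk^2))$. For large $\mu$, both are $O(k^{-\epsilon/2}\log^3k)$. Thus Lemma~\ref{lem:main} applies.

Finally, $v_k-P_U^\perp v=\bar v_-+P_Uv$ has length $o(\mu)$ w.o.p. By~\eqref{eq:proj}, if $\cos(v_k,W)\ge\eta$ then $\cos(P_U^\perp v,P_U^\perp W)\ge\eta/2$. By Lemma~\ref{lem:main}, this is negligible.
\end{proof}

For $\beta>1$ the data are well clustered. Suppose that we assign a fresh sample to the line of Theorem~\ref{thm:search} on which its projection is longest. This is correct with probability $1-o(1)$, since the $k$ noise projections are then all at most $(1+o(1))\sqrt{2\log k}$. For efficient algorithms we have the following, which is proved in the Appendix.

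\begin{corollary}[Clustering]\label{cor:cluster}
In the large $\mu$ case of Theorem~\ref{thm:main}, suppose also that $n\ge dk$. Then a polynomial-time algorithm labels $\eta n$ samples correctly, up to a permutation of the labels, only with negligible probability.
\end{corollary}

\section{More General Separations}\label{sec:general}

In this section, we consider larger values of $\mu$. For $\beta>2$, knowing $k-1$ of the means reveals most members of the last component, and Lemma~\ref{lem:hide} is of no use. A central component restores the hiding place, just as the uncovered vertices do in~\cite{KVWX23}. We therefore consider the mixture
\[ \frac12N(0,I_d)+\frac1{2k}\sum_{j=1}^kN(v_j,I_d), \]
with the means drawn as before. Theorems~\ref{thm:pca} and~\ref{thm:search} hold for it, with the same proofs and different constants.

\begin{theorem}\label{thm:central}
Suppose that Assumption~\ref{as:pc} holds, $\mu\le d^{0.01}$ and $\mu^2=o(k)$. For this mixture, the conclusion of Theorem~\ref{thm:main} holds whenever $n=o\bigl(dk^2/(\mu^4\log k)\bigr)$.
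\end{theorem}

\begin{proof}
Take as side information $v_1,\dots,v_{k-1}$ and the samples drawn from these components. Let $R$ index the remaining samples. They form an instance of~\eqref{eq:one} with $v=v_k$, $c=0$ and $p=1/(k+1)$. Since $\|m_0\|^2=|R|p^2\le np^2$, condition~\eqref{eq:cond} holds. Now apply Lemma~\ref{lem:main}, symmetry and a union bound.
\end{proof}

Two questions remain open. For equal weights, our bound is not known to be tight when $\beta>1$, and it gives nothing when $\beta\ge2$. Also, we do not obtain the sharp constant that~\cite{L16} predicts for fixed $k$.

\begin{thebibliography}{99}\small
\bibitem{BvH16} A. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.}, 2016.
\bibitem{B18} J. Banks, C. Moore, R. Vershynin, N. Verzelen and J. Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. arXiv:1607.05222.
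\bibitem{BM11} M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Trans. Inform. Theory}, 2011.
\bibitem{BR13} Q. Berthet and P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. \emph{COLT}, 2013.
\bibitem{Bo14} E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.}, 2014.
\bibitem{Bor82} C. Borell. Positivity improving operators and hypercontractivity. \emph{Math. Z.}, 1982.
\bibitem{BB20} M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. \emph{COLT}, 2020.
\bibitem{BBH18} M. Brennan, G. Bresler and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. \emph{COLT}, 2018.
\bibitem{BJ23} G. Bresler and T. Jiang. Detection-recovery and detection-refutation gaps via reductions from planted clique. \emph{COLT}, 2023.
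\bibitem{CV26} A. Carpentier and N. Verzelen. Low-degree lower bounds for clustering in moderate dimension. arXiv:2602.23023.
\bibitem{CDV09} K. Chaudhuri, S. Dasgupta and A. Vattani. Learning mixtures of Gaussians using the $k$-means algorithm. arXiv, December 2009.
\bibitem{DK25} I. Diakonikolas and D. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669.
\bibitem{EGV24} B. Even, C. Giraud and N. Verzelen. Computation-information gap in high-dimensional clustering. \emph{COLT}, 2024.
\bibitem{EGV25} B. Even, C. Giraud and N. Verzelen. Computational lower bounds in latent models: clustering, sparse-clustering, biclustering. Preprint, 2025.
\bibitem{F75} D. Freedman. On tail probabilities for martingales. \emph{Ann. Probab.}, 1975.
\bibitem{HS11} S. Har-Peled and M. Sharir. Relative $(p,\varepsilon)$-approximations in geometry. \emph{Discrete Comput. Geom.}, 2011.
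\bibitem{HS23} S. Hirahara and N. Shimizu. Hardness self-amplification: simplified, optimized, and unified. \emph{STOC}, 2023.
\bibitem{KVWX23} P. Kothari, S. Vempala, A. Wein and J. Xu. Is planted coloring easier than planted clique? \emph{COLT}, 2023.
\bibitem{L16} T. Lesieur, C. De Bacco, J. Banks, F. Krzakala, C. Moore and L. Zdeborov\'a. Phase transitions and optimal algorithms in high-dimensional Gaussian mixture clustering. arXiv:1610.02918.
\bibitem{LLS01} Y. Li, P. Long and A. Srinivasan. Improved bounds on the sample complexity of learning. \emph{J. Comput. System Sci.}, 2001.
\bibitem{LL22} A. Liu and J. Li. Clustering mixtures with almost optimal separation in polynomial time. \emph{STOC}, 2022.
\bibitem{MW15} Z. Ma and Y. Wu. Computational barriers in minimax submatrix detection. \emph{Ann. Statist.}, 2015.
\bibitem{M17} L. Miolane. Fundamental limits of low-rank matrix estimation: the non-symmetric case. arXiv:1702.00473.
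\bibitem{Mu82} R. Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.
\bibitem{SSR06} N. Srebro, G. Shakhnarovich and S. Roweis. An investigation of computational and informational limits in Gaussian mixture clustering. \emph{ICML}, 2006.
\bibitem{VW04} S. Vempala and G. Wang. A spectral algorithm for learning mixture models. \emph{J. Comput. System Sci.}, 2004.
\end{thebibliography}

\appendix
\section*{Appendix}
\setcounter{section}{1}

\subsection{Proofs of Upper Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:pca}]
Write the data matrix as $ZV+G$, where $Z$ is the $n\times k$ matrix of label indicators and $V$ has rows $v_j$. Note that $n\ge d$. W.o.p.\ every component has between $n/(2k)$ and $2n/k$ samples. So $V^\top Z^\top ZV/n$ has the span of the means as its range, and its nonzero eigenvalues are at least $\mu^2/(3k)$. Also w.o.p.,
\[ \|G^\top G/n-I\|\le C\sqrt{d/n},\qquad\|V^\top Z^\top G\|/n\le C\mu\sqrt{d/(nk)}\le C\sqrt{d/n}. \]
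By the Davis--Kahan theorem, the sine of the largest principal angle between $W$ and the span of the means is $O(k\mu^{-2}\sqrt{d/n})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:search}]
Fix typical means. For $g\sim N(0,1)$, let $\psi(a)=\Pr[|a+g|>\mu]-\Pr[|g|>\mu]$. For a unit vector $\theta$ and a sample $x$, define
\[ F(\theta)=k\bigl(\Pr[|\ip{x}{\theta}|>\mu]-\Pr[|g|>\mu]\bigr)=\sum_j\psi(\ip{v_j}{\theta}). \]
We have $0\le\psi\le1$, $\psi(0)=\psi'(0)=0$, and $\psi''(a)=(\mu-a)\phi(\mu-a)+(\mu+a)\phi(\mu+a)$. Hence $\psi(a)\le a^2\sqrt\mu\,e^{-\mu/2}$ for $|a|\le\mu-\sqrt\mu$. Since $\sum_j\ip{v_j}{\theta}^2\le(1+o(1))\mu^2$, the terms in this range add up to $o(1)$, and at most one term lies outside it. It follows that $F\le2$ everywhere, and that $F(\theta)=o(1)$ unless $\theta$ is within angle $o(1)$ of some $\pm v_j$. On the other hand, $F(v_j/\|v_j\|)\ge\frac12-o(1)$, because $\|v_j\|=\mu+o(1)$.

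We use the following result~\cite{LLS01,HS11}. For a class of sets of VC dimension $D$, a sample of size $C(D\log(1/\rho)+x)/(\varepsilon^2\rho)$ estimates every probability $\Pr[A]$ to within $\varepsilon\max(\Pr[A],\rho)$, except with probability $e^{-x}$. The sets $\{x:|\ip{x}{\theta}|>\mu\}$ have VC dimension $O(d)$, and probability at most $\rho=e^{-\mu^2/2}+2/k$. Taking $\varepsilon=1/(10k\rho)$, we see that w.o.p.\ the empirical version $\hat F$ is uniformly within $1/10$ of $F$.

The set $\{\hat F\ge1/3\}$ thus contains every $v_j/\|v_j\|$, and only vectors within angle $o(1)$ of some $\pm v_j$. Choose a maximal subset whose pairwise inner products are at most $1/2$ in absolute value. It has exactly one vector for each $j$.
\end{proof}

\subsection{Proofs for the Block Model}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
We first choose a function $\psi$ with $|\psi|\le1$ such that $(1+\psi)\phi$ has the same moments of orders $0,\dots,60$ as $N(\tau,1)$. Take $\psi$ to be a polynomial of degree at most $60$ on $[-1,1]$, and zero elsewhere. Its coefficients solve a fixed invertible linear system, whose right-hand side tends to $0$ with $\tau$. So $|\psi|\le1$ for a small enough constant $\tau$.

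Replace each $1$ by a draw from $(1+\psi)\phi$, and each $0$ by a draw from $(1-\psi)\phi$. Then multiply on the right by a uniformly random orthogonal matrix. A uniform bit becomes an exact standard Gaussian, which settles the null case.

In the planted case, fix the chosen rows and columns. If the $KL$ planted entries had law $N(\tau,1)$, the output would be exactly the block model. After the rotation, the rows not chosen are still standard Gaussian and independent of the chosen rows. The law of the chosen rows depends only on the law of their $K\times K$ Gram matrix. We change the planted entries to $N(\tau,1)$ one at a time. It suffices to show that each change moves the law of the Gram matrix by $o(d^{-2})$.

Let $y$ be the entry being changed, and condition on the other planted entries. Write its column, restricted to the chosen rows, as $x+ye$, where $e$ is a coordinate vector and $x\perp e$. W.o.p.\ $r=\|x\|\le d^{0.45}\log d$. The columns not chosen contribute to the Gram matrix an independent Wishart matrix $\Gamma$ with $d-L$ degrees of freedom. In an orthonormal basis that begins with $e$ and $x/r$, the entry $y$ affects only the top left $2\times2$ block, to which it adds
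\[ E_y=\begin{pmatrix}y^2&ry\\ry&0\end{pmatrix}. \]
The Schur complement $\Sigma=\Gamma_{11}-\Gamma_{12}\Gamma_{22}^{-1}\Gamma_{21}$ is a $2\times2$ Wishart matrix with $f=d-L-K+2$ degrees of freedom, and it is independent of $(\Gamma_{12},\Gamma_{22})$~\cite[Theorem 3.2.10]{Mu82}. So we only need to compare the laws of $\Sigma+E_y$ under the two laws of $y$.

The density $\rho$ of $\Sigma$ is proportional to $(\det S)^{(f-3)/2}e^{-\operatorname{tr}S/2}$. Let $\Omega=\{S:\|S-fI\|\le\sqrt f\log f\}$. Under either law of $y$, w.o.p.\ $|y|\le\log d$ and $\Sigma+E_y\in\Omega$. For complex $y$ with $|y|\le d^{0.04}$ we have $\|E_y\|\le\sqrt f/\log f$. Hence, for $S\in\Omega$,
\[ \log\frac{\rho(S-E_y)}{\rho(S)}=-\frac12\operatorname{tr}\bigl[((f-3)S^{-1}-I)E_y\bigr]+O\bigl(f\|S^{-1}E_y\|^2\bigr)=O(1). \]
The ratio is therefore a bounded holomorphic function of $y$ on this disc. By Cauchy's estimates, its Taylor polynomial of degree $60$ has bounded coefficients, and approximates it to within $O((d^{-0.04}\log d)^{61})=o(d^{-2})$ for $|y|\le\log d$. This polynomial has the same expectation under the two laws of $y$, and the range $|y|>\log d$ contributes a negligible amount to that expectation. Multiplying by $\rho(S)$ and integrating over $\Omega$ completes the proof.
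\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:amp}]
Suppose that along a subsequence, an algorithm succeeds with probability at least $\varepsilon=d^{-O(1)}$. We permute the rows within each block and rotate the columns at random, and undo the rotation on the output. After this, the success probability is at least $\varepsilon$ for every fixed $(u,\theta)$.

Take an instance of the problem in Assumption~\ref{as:pc} with $K+1$ blocks and $L=\lceil4\lambda^2/\tau^2\rceil$, and apply Lemma~\ref{lem:gauss}. It remains to distinguish pure noise from the block model with signal $\tau\sqrt L\ge2\lambda$. Let $Y$ consist of the first $K$ blocks, and let $\varrho=\lambda/(\tau\sqrt L)\le1/2$. Run the algorithm $\lceil d^2/\varepsilon^2\rceil$ times on $\varrho Y+\sqrt{1-\varrho^2}\,G'$, with fresh noise $G'$ each time. Answer ``planted'' if $\|P_Wy\|\ge\eta\lambda$ for some output $W$ and some row $y$ of the last block.

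The noise in the last block is independent of the outputs. W.o.p.\ all its projections have length at most $d^{0.225}+\log d=o(\lambda)$. So the test is correct in the null case. In the planted case, it is correct provided that one run succeeds.

Fix $(u,\theta)$, and let $f(G)\in[0,1]$ be the success probability on input $\lambda u\theta^\top+G$. Given the noise $G$ in $Y$, the runs succeed independently, each with probability $T_\varrho f(G)=\E_{G'}f(\varrho G+\sqrt{1-\varrho^2}G')$. Borell's reverse hypercontractive inequality~\cite{Bor82} states that $\|T_\varrho f\|_{q'}\ge\|f\|_{q}$ whenever $f\ge0$, $q'\le q<1$ and $\varrho^2\le(1-q)/(1-q')$. With $q=1/2$ and $q'=-1$, it gives
\[ \E\,[1/T_\varrho f]\le(\E\sqrt f)^{-2}\le\varepsilon^{-2}. \]
By Markov's inequality, $T_\varrho f(G)\ge\varepsilon^2/d$ with probability at least $1-1/d$. In that event, some run succeeds with probability at least $1-e^{-d}$. The error of the test tends to $0$, contrary to Assumption~\ref{as:pc}.
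\end{proof}

\subsection{Proofs for the Procedure Expose}

Throughout this subsection, we fix side information that satisfies~\eqref{eq:cond}.

\begin{proof}[Proof of Lemma~\ref{lem:law}]
Consider exact mode. Condition on $s$, $v$ and the first $t$ rounds, and let $Q=sv^\top+G$ with fresh noise $G$. For any unit vector $e\perp B_t$, with $B_{t+1}=B_t+\R e$,
\[ P_{A_t}^\perp QP_{B_t}^\perp=a_t\bigl(P_{B_t}^\perp Q^\top a_t\bigr)^\top+\bigl(P_{A_{t+1}}^\perp Qe\bigr)e^\top+P_{A_{t+1}}^\perp QP_{B_{t+1}}^\perp. \]
The vector $P_{B_t}^\perp Q^\top a_t$ has the law of $w_t$, and is independent of $P_{A_{t+1}}^\perp G$. Condition on it, and take $e$ to be its direction. Then $P_{A_{t+1}}^\perp Qe$ has the law of $P_{A_{t+1}}^\perp y_t$, and the noise in the last term is independent of it. Thus performing one more round before Step 3 does not change the law of the output. With no rounds, the output is $sv^\top+G$.

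For decoupled mode we use induction on $t$. Here $\alpha_t$ is determined by the transcript, so $w_t$ and $\gamma_t$ carry no information about $s$. Given $w_t$, the vector $P_{B_t}^\perp v$ is Gaussian, with mean parallel to $e_t$ and covariance $\sigma_{t+1}^2P_{B_t}^\perp$. So $P_{B_{t+1}}^\perp v$ has the stated law and is independent of $\gamma_t$. Step 2(b) depends on $v$ only through $\gamma_t$, and it observes the rows independently. Its update of $q_i$ is Bayes' rule, because the decision to close row $i$ depends only on $y_{t,i}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conv}]
Let $M=\mu^{-2}\sqrt{\delta d/\Lambda}$. We show by induction that w.o.p.\ $\|\Delta_t\|\le2^{-t}M$ for all $t\le J$. For $t=0$, this is~\eqref{eq:cond}. Suppose that it holds up to $t$, and that round $t$ is performed, so that $\|\Delta_t\|>d^{0.05}$.

W.o.p.\ we have $\|v\|\le2\mu$, $\|w_t\|\ge\sqrt d/2$, and $|\ip{P_{B_t}^\perp v}{g}|\le2\mu\log d\le\mu^2\|\Delta_t\|$. Therefore
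\begin{equation}\label{eq:gamma}
|\gamma_t|=\frac{|\ip{v}{w_t}|}{\|w_t\|}\le\frac{10\mu^2\|\Delta_t\|}{\sqrt d}\le10\cdot2^{-t}\sqrt{\delta/\Lambda}.
\end{equation}
For a row that stays open, the log-odds of $q_i$ change in round $t$ by at most $|\gamma_t|(|y_{t,i}|+2)$. The total change so far is at most $\sum_{j\le t}|\gamma_j|(h_j+2)=O(\sqrt\delta)$. Hence $q_i\le2p$ both before and after this round.

Condition on the transcript up to and including $\gamma_t$. By Lemma~\ref{lem:law}, the entries of $m_{t+1}-m_t$ are independent and centered. They are bounded by $1$, and vanish outside $R$. If row $i$ stays open, its entry is at most $2p|\gamma_t|(|y_{t,i}|+2)$ in absolute value. If it is closed in this round, its entry is $b_i-q_i$. For either value of $b_i$, closing has probability at most $e^{-(h_t-2)^2/2}\le p^24^{-t}$. Each entry thus has variance at most
\begin{equation}\label{eq:var}
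C\,4^{-t}p^2(\delta/\Lambda+p).
\end{equation}
By~\eqref{eq:cond}, the conditional mean of $\|m_{t+1}-m_t\|^2$ is at most $C(\delta+p\Lambda)4^{-t}M^2=o(4^{-t}M^2)$. Since $4^{-t}M^2>d^{0.1}$, a Chernoff bound gives $\|m_{t+1}-m_t\|\le2^{-t-1}M$ w.o.p. As $m_t\in A_{t+1}$, we have
\begin{equation}\label{eq:delta}
\Delta_{t+1}=P_{A_{t+1}}^\perp(m_{t+1}-m_t),
\end{equation}
which completes the induction. Part (i) follows because $2^{-T}M<1$. Part (ii) was shown along the way, and part (iii) follows from~\eqref{eq:gamma}.

For part (iv), we first show that the vectors $a_t$ have small entries. The vectors $a_0,\dots,a_t$ are determined before the increment $m_{t+1}-m_t$. By Hoeffding's inequality, w.o.p.\ each has inner product at most $\log d$ with it in absolute value. By~\eqref{eq:delta}, $\|\Delta_{t+1}\|_\infty\le1+\sqrt T\log d$. Also $\|\Delta_0\|_\infty\le2$. Hence $\|a_t\|_\infty\le d^{-0.04}$ for all $t<J$.

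Fix a unit vector $z\in\R^T$, and put $f_j=\sum_{t\le j}z_ta_t$. The $a_t$ are orthonormal, so $\|f_j\|\le1$ and $\|f_j\|_\infty\le d^{-0.03}$. For $J\ge1$,
\[ \sum_{t<J}z_t\ip{a_t}{s-m_t}=\sum_{j<J}\ip{f_j}{m_{j+1}-m_j}+\ip{f_{J-1}}{s-m_J}. \]
Expose each increment one row at a time, and finally expose $s$ in the same way. The right-hand side is then a martingale, which we stop if one of the bounds above fails. Its steps are at most $d^{-0.03}$. By~\eqref{eq:var} and part (ii), its conditional variances add up to at most $3p$. By Freedman's inequality~\cite{F75}, it exceeds $x$ with probability at most
\[ \exp\Bigl(-\frac{x^2}{6p+d^{-0.03}x}\Bigr). \]
For $x=\sqrt{\log d}/(4\mu)$ this is negligible, since $p\mu^2\to0$ and $\mu\le d^{0.01}$. A union bound over a $\frac12$-net of the unit sphere, of size $5^T=d^{O(1)}$, gives $\sum_{t<J}\ip{a_t}{s-m_t}^2\le4x^2$ w.o.p. Together with $\|v\|\le2\mu$, this proves (iv).
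\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Let $\mathcal E$ be the event in Lemma~\ref{lem:conv}(iv). Define a hybrid mode that uses the exact value of $\alpha_t$ as long as $\|v\|^2\sum_{j\le t}\ip{a_j}{s-m_j}^2\le\log d$, and the decoupled value afterwards. This condition is determined by $s$, $v$ and the earlier rounds. The exact and hybrid laws agree on $\mathcal E$, so for any event $\mathcal F$,
\[ {\Pr}_{\rm exact}[\mathcal F]\le{\Pr}_{\rm hybrid}[\mathcal F\cup\mathcal E^c]. \]
Given $s$, $v$ and the past, the hybrid and decoupled modes differ only in the mean of the Gaussian vector $w_t$. Let $D_t$ be the distance between the two means. Then $\sum_tD_t^2\le\log d$ always. In decoupled mode, the likelihood ratio $\mathcal L_t$ of round $t$ has conditional second moment $e^{D_t^2}$. Hence $\prod_t\mathcal L_t^2e^{-D_t^2}$ has mean $1$, and $\E\prod_t\mathcal L_t^2\le d$. By the Cauchy--Schwarz inequality,
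\[ {\Pr}_{\rm exact}[\mathcal F]^2\le d\,\bigl({\Pr}_{\rm decoupled}[\mathcal F]+{\Pr}_{\rm decoupled}[\mathcal E^c]\bigr). \]
The last probability is negligible by Lemma~\ref{lem:conv}.
\end{proof}

\subsection{Proofs of Lower Bounds}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
Let $\zeta_j=u_j-P_Uv\in U$. If $z_i=k$, Bayes' rule gives $\pi_i=1/(1+S)$, where
\[ S=\sum_{j<k}\exp\bigl(\ip{g_i}{\zeta_j}-\|\zeta_j\|^2/2\bigr). \]
By polar decomposition, w.o.p.\ the matrix with rows $v_1,\dots,v_{k-1}$ is within $O(\mu d^{-1/3})$ in operator norm of $\mu Q$, where $Q$ has orthonormal rows $Q_j$. Also w.o.p., $\|P_Uv\|=O(\mu d^{-1/3})$. Since $\mu=O(\sqrt{\log k})$, we get $\|\zeta_j-\mu(Q_j-\bar Q)\|\le d^{-0.3}$, where $\bar Q$ is the average of the rows.

Fix such means. The variables $y_j=\ip{g_i}{Q_j}$ are independent standard normals. Except with probability $o(k^{-2})$, we have $\mu|\ip{g_i}{\bar Q}|\le k^{-1/3}$, and each error vector $\zeta_j-\mu(Q_j-\bar Q)$ has inner product at most $d^{-1/4}$ with $g_i$ in absolute value. As $\|\zeta_j\|\le\mu+d^{-0.3}$, in that event
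\[ S\ge(1-O(k^{-1/3}))\,S_0,\qquad S_0=\sum_{j<k}e^{\mu y_j-\mu^2/2}. \]
The sum $S_0$ is the partition function of Derrida's random energy model, and we bound it in the usual way.

For small $\mu$, keep only the terms with $y_j\le t$, where $t^2=(2-\epsilon/2)\log k$. Each truncated term has mean $\Phi(t-\mu)\ge1-k^{-\kappa'}$, for some $\kappa'=\kappa'(\epsilon)>0$. Each is at most $e^{t^2/2}=k^{1-\epsilon/4}$. By a Chernoff bound, their sum is at least $1-k^{-\epsilon/10}$ times its mean, except with probability $\exp(-k^{\epsilon/20}/3)$. This gives $\pi_i\le(1+k^{-\kappa})/k$ for small enough $\kappa$.

For large $\mu$, we have $\max_jy_j\ge(1-\epsilon/16)\sqrt{2\log k}$, except with probability $\exp(-k^{\Omega(1)})$. The largest term alone then gives $S_0\ge k^{2\beta-\beta^2-\epsilon/4-o(1)}$. Since $2\beta-\beta^2=1-(\beta-1)^2$, it follows that $\pi_i\le p$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cluster}]
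Let $m=\lceil8n/(\eta k)\rceil$, so that $m\ge d$. W.o.p.\ every component $j$ has at most $2n/k$ samples, and at most $\eta n/(4k)$ of them have inner product less than $\mu/2$ with $v_j/\|v_j\|$.

Suppose that $\eta n$ labels are correct. At most $\eta k/8$ output clusters have more than $m$ points, and these account for at most $\eta n/4$ correct labels. So some output cluster of size at most $m$ contains $\eta n/(2k)$ samples from a single component $j$. Pad it to a set $I$ of exactly $m$ samples, with data matrix $X_I$ and noise matrix $G_I$. Then
\[ \|X_Iv_j\|^2/\|v_j\|^2=\Omega(\eta^2m\mu^2). \]

For a fixed set $I$, both $\sigma_1(G_I)$ and $(\sum_{l\le k}\sigma_l(G_I)^2)^{1/2}$ are $1$-Lipschitz functions of $G_I$. Their means are at most $2\sqrt m$ and $2\sqrt{km}$. There are at most $k^m$ sets $I$. So w.o.p., for all of them, neither function exceeds its mean by more than $2\sqrt{m\log k}$. The signal part of $X_I$ has rank at most $k$ and norm at most $2\mu\sqrt m$. Hence $\sigma_1(X_I)=O(\mu\sqrt m)$ and $\sigma_{2k}(X_I)\le\sigma_k(G_I)\le3\sqrt m$.

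Let $W$ be spanned by the top $2k$ right singular vectors of $X_I$. Then
\[ \Omega(\eta^2m\mu^2)\le O(m\mu^2)\cos^2(v_j,W)+9m. \]
As $\mu\to\infty$, this gives $\cos(v_j,W)=\Omega(\eta)$. An algorithm that picks an output cluster at random finds the right one with probability at least $1/k$. The corollary now follows from Theorem~\ref{thm:main}.
\end{proof}

\end{document}
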